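# Well-posedness and hidden scalarization for linearly perturbed vector variational inequality problems of the Minty type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the family of all linear perturbations of a Minty vector variational inequality. The operator is set-valued and lower semicontinuous, and the inequality is required for all of its values. The feasible set is a closed convex subset of dimension $n$ of a reflexive space, the ordered space has dimension $m$, and at least one of $m,n$ is finite. No monotonicity is assumed.

If $n\ge\min\{m,3\}$ and the family is well-posed at every parameter, then exactly one normalized linear scalarization of the operator is monotone, and the vector problem has the same solutions as this scalar problem. If $m\le n$ and the family is well-posed in the generalized sense everywhere, with acyclic solution sets, then at each point of the graph some scalarization is monotone relative to that point. If such a family is also well-posed on a dense set, one scalarization serves at all points. An example built from Radon points shows that the bound $m\le n$ in the last two results is sharp.

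**MSC:** 49J40; 49K40; 47H05; 90C29

**Keywords:** vector variational inequality of the Minty type; well-posedness; well-posedness in the generalized sense; scalarization; monotone operator; Radon point

## 1 Introduction and preliminaries

Vector variational inequalities and their Minty form are due to Giannessi [1, 2]. Well-posedness in the sense of Tykhonov [3] asks for a unique solution that attracts all approximating sequences. Fang and Huang [4] carried this notion to parametric vector variational inequalities. Lalitha and Bhatia [5] treated Minty quasivariational inequalities, and Hung [6] treated their set-valued vector version.

The results of [6] derive well-posedness from compactness and uniqueness, or express it through the size of the sets of approximate solutions. They do not say which operators give well-posed problems, and every example in [6] has a single criterion. Genericity results for vector optimization, such as [7], use notions that do not require a unique weak solution. So a basic question remains: does any family satisfy the definition of [4, 6] without being a scalar family in disguise?

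With one criterion the relevant structure is known. Monotone operators give solvable Minty inequalities on compact convex sets [8, 9], and John [10] and Lassonde [11] proved converses. In particular, solvability under all linear perturbations forces monotonicity [11, Theorem 4]. With several criteria, one monotone weighted sum is enough to produce solutions. Its necessity is far from clear, because the criterion that verifies the inequality may change with the test point and with the parameter. We know of no earlier converse for several criteria, and we prove three here.

Let $X$ be a real reflexive Banach space and $A\subseteq X$ a nonempty closed convex set. Let $Y\neq\{0\}$ be a real Banach space and $C\subset Y$ a closed, convex, pointed cone with nonempty interior. We write $u<0$ when $u\in-\operatorname{int}C$. Put $n=\dim A$ and $m=\dim Y$. **We assume throughout that at least one of $m,n$ is finite.**

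Fix $e\in\operatorname{int}C$ and let
$$B=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \xi(e)=1\}.$$
This set is convex and weak\* compact, and $u<0$ if and only if $\xi(u)<0$ for all $\xi\in B$.

The parameter space is $\Gamma=L(X,Y)$. For $z\in\Gamma$ we write $\langle z,x\rangle=z(x)$ and $\xi z=\xi\circ z$. For $u\in Y$ and $q\in X^*$, the operator $x\mapsto q(x)u$ is denoted by $u\otimes q$. Given $T:A\to2^{L(X,Y)}$ with nonempty values and $\gamma\in\Gamma$, consider the following problem.

$(\mathrm{MVIP}^\gamma)$ Find $x\in A$ such that
$$\langle z-\gamma,y-x\rangle\not<0\quad\text{for all }(y,z)\in\operatorname{graph}T.$$

Its solution set is $\Psi(\gamma)$, and (MVIP) denotes the family of all these problems. This is the strong problem of [6] with $K_1=K_2=A$, $\eta(y,x)=y-x$, $Q$ the identity, and operator $T(y)-\gamma$. For single-valued $T$ it is a Minty problem of the kind studied in [4].

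The solution set of the problem scalarized by $\xi\in B$ is
$$\Phi_\xi(\gamma)=\{x\in A:\ \xi\langle z-\gamma,y-x\rangle\ge0\ \text{ for all }(y,z)\in\operatorname{graph}T\}.$$
It is contained in $\Psi(\gamma)$ and depends on $\gamma$ only through $\xi\gamma$.

For lower semicontinuous $T$ we obtain the following results.

- If $n\ge\min\{m,3\}$ and (MVIP) is well-posed at every parameter, then $\xi T$ is monotone and $\Psi=\Phi_\xi$ for a unique $\xi\in B$ (Theorem 2.9).
- If $m\le n$ and $\Psi$ has an upper semicontinuous selection with compact acyclic values, then at each point of the graph some $\xi T$ is monotone relative to that point (Theorem 2.6).
- If $m\le n$ and the family is well-posed in the generalized sense everywhere, with acyclic solution sets, then well-posedness on a dense set forces a single monotone scalarization (Theorem 2.13).

The conclusion resembles Roberts' theorem in social choice [12], where implementable rules on a finite set of at least three outcomes turn out to maximize a weighted sum. We do not use that theorem. The sharpness example borrows two ideas from the same field: supermajority cores [13] and phantom voters [14].

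**Definition 1.1** Let $G$ be a set-valued map between metric spaces.

(i) $G$ is *lower semicontinuous* (lsc) if $\{x:G(x)\cap V\ne\emptyset\}$ is open whenever $V$ is open.

(ii) $G$ is *upper semicontinuous* (usc) if $\{x:G(x)\subseteq V\}$ is open whenever $V$ is open.

(iii) A nonempty compact metric space is *acyclic* if it has the rational Čech homology of a point. Contractible compact sets, in particular convex ones, are acyclic.

**Lemma 1.2** *Let $D\subset\mathbb R^d$ be nonempty, compact and convex.*

(i) (Eilenberg and Montgomery [15]) *If $G:D\to2^A$ is usc with compact acyclic values and $g:A\to D$ is continuous, then $p\in g(G(p))$ for some $p\in D$.*

(ii) (Browder [16]) *If $g:[a,b]\times D\to D$ is continuous, then $\{(s,p):g(s,p)=p\}$ contains a continuum meeting both $\{a\}\times D$ and $\{b\}\times D$.*

Section 2 first treats stable solvability, then well-posedness at all parameters, and finally well-posedness on a dense set. Examples after each theorem test its hypotheses.

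## 2 Main results

**Definition 2.1** ([4, 6]) Let $\gamma_k\to\gamma$. A sequence $\{x_k\}\subseteq A$ is an *approximating sequence* corresponding to $\{\gamma_k\}$ if there are $\varepsilon_k\in\operatorname{int}C$ with $\varepsilon_k\to0$ and
$$\langle z-\gamma_k,y-x_k\rangle+\varepsilon_k\not<0\quad\text{for all }(y,z)\in\operatorname{graph}T.$$
The family is *well-posed in the generalized sense* at $\gamma$ if $\Psi(\gamma)\ne\emptyset$ and every such sequence has a subsequence converging to a point of $\Psi(\gamma)$. It is *well-posed* at $\gamma$ if $\Psi(\gamma)$ is one point and every such sequence converges to it.

**Definition 2.2**

(i) (MVIP) is *stably solvable* if there is an usc map $S:\Gamma\to2^A$ with compact acyclic values such that $S(\gamma)\subseteq\Psi(\gamma)$ for all $\gamma$.

(ii) An element $\xi\in B$ is a *weight at* $(y_0,z_0)\in\operatorname{graph}T$ if
$$\xi\langle z-z_0,y-y_0\rangle\ge0\quad\text{for all }(y,z)\in\operatorname{graph}T.$$
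Thus $\xi T$ is monotone exactly when $\xi$ is a weight at every point of the graph.

**Remark 2.3**

(i) Cluster points of approximating sequences are always solutions. If the family is well-posed in the generalized sense at every parameter, then $\Psi$ is usc with nonempty compact values. The family is then stably solvable provided these values are acyclic. In particular, a family that is well-posed at every parameter is stably solvable.

(ii) If $\xi$ is a weight at $(y_0,z_0)$, then $y_0\in\Phi_\xi(\gamma)$ whenever $\xi\gamma=\xi z_0$.

The expression in the first lemma is the one that appears in the extension theorem of Debrunner and Flor [9]. There its sign is used to produce solutions; here solutions are used to control its sign.

**Lemma 2.4** *Let* (MVIP) *be stably solvable. Let $y_0,\dots,y_k\in A$ be affinely independent, let $z_j\in T(y_j)$, and let $\bar x=\sum_js_jy_j$ be a convex combination. Then*
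$$r:=\sum_{j=0}^ks_j\langle z_j,y_j-\bar x\rangle\not<0 .$$

*Proof* Suppose that $r<0$. Every linear relation among the vectors $y_j-\bar x$ is a multiple of $\sum_js_j(y_j-\bar x)=0$. The vectors $\langle z_j,y_j-\bar x\rangle-r$ satisfy the same relation. Hence there is $\gamma\in\Gamma$ with
$$\langle z_j-\gamma,y_j-\bar x\rangle=r,\qquad j=0,\dots,k.$$

Take $\bar z\in T(\bar x)$. Since $m$ or $n$ is finite, there is a continuous linear map $P:X\to\mathbb R^d$ such that
$$\|\langle z-\gamma,v\rangle\|\le|Pv|\quad\text{for all }v\in A-A,\ z\in\{\bar z,z_0,\dots,z_k\}.$$
Choose $\delta,\rho>0$ so that $r+u<0$ for $\|u\|\le\delta$ and $u-\rho e<0$ for $\|u\|\le1$. For $p$ in the closed Euclidean ball of radius $\rho$ and for $x\in A$, put
$$\gamma_p=\gamma+e\otimes P^*p,\qquad g(x)=\frac{\rho\,P(\bar x-x)}{\max\{\delta,|P(\bar x-x)|\}}.$$
Lemma 1.2(i) gives $p$ and $x\in S(\gamma_p)\subseteq\Psi(\gamma_p)$ with $p=g(x)$.

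If $|P(\bar x-x)|>\delta$, then
$$\langle\bar z-\gamma_p,\bar x-x\rangle=\langle\bar z-\gamma,\bar x-x\rangle-\rho|P(\bar x-x)|\,e<0,$$
which contradicts $x\in\Psi(\gamma_p)$. So $|P(\bar x-x)|\le\delta$.

Since $\sum_js_j\,p\cdot P(y_j-x)=p\cdot P(\bar x-x)\ge0$, some $j$ satisfies $p\cdot P(y_j-x)\ge0$. For this $j$,
$$\langle z_j-\gamma_p,y_j-x\rangle=r+\langle z_j-\gamma,\bar x-x\rangle-\big(p\cdot P(y_j-x)\big)e<0.$$
This again contradicts $x\in\Psi(\gamma_p)$. □

For $(y_0,z_0)\in\operatorname{graph}T$ define
$$U(y_0,z_0)=\{\langle z-z_0,y-y_0\rangle:(y,z)\in\operatorname{graph}T\}+\operatorname{int}C .$$
This set is open, contains $\operatorname{int}C$, and is stable under adding nonnegative multiples of $e$. An element of $B$ is a weight at $(y_0,z_0)$ if and only if it is positive on $U(y_0,z_0)$.

**Lemma 2.5** *Let $T$ be lsc, let* (MVIP) *be stably solvable, and let $(y_0,z_0)\in\operatorname{graph}T$. For every subspace $Y'\ni e$ of finite dimension $k\le n$, some $\xi\in B$ is positive on $U(y_0,z_0)\cap Y'$.*

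*Proof* By openness it suffices to find $\xi\in B$ that is nonnegative on this set. Suppose there is none.

The restrictions of the elements of $B$ to $Y'$ form a compact convex set of dimension at most $k-1$. By Helly's theorem there are $u_1,\dots,u_k\in U(y_0,z_0)\cap Y'$ with $\max_{\xi\in B}\min_j\xi(u_j)<0$. By the minimax theorem, some convex combination satisfies $\sum_jt_ju_j<0$. Hence there are $(y_j,z_j)\in\operatorname{graph}T$ with
$$\sum_{j=1}^kt_j\langle z_j-z_0,y_j-y_0\rangle<0. \tag{2.1}$$

Since $\dim A\ge k$, we can move $y_1,\dots,y_k$ in turn, within $A$ and as little as we like, so that $y_0,\dots,y_k$ become affinely independent. Since $T$ is lsc, the $z_j$ can be moved with them so that (2.1) persists.

Put $w=\sum_jt_j(y_j-y_0)$. In Lemma 2.4 take $s_0=1-\tau$ and $s_j=\tau t_j$ for $j\ge1$. Then $\bar x=y_0+\tau w$ and
$$r=\tau\sum_{j=1}^kt_j\langle z_j-z_0,\,y_j-y_0-\tau w\rangle .$$
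By (2.1), $r<0$ for small $\tau>0$. This contradicts Lemma 2.4. □

Our first converse needs no uniqueness of solutions.

**Theorem 2.6** *Assume that*

(i) *$T$ is lsc and $m\le n$;*

(ii) (MVIP) *is stably solvable.*

*Then there is a weight at every point of $\operatorname{graph}T$.*

*Proof* By (i) and the standing assumption, $m$ is finite. Apply Lemma 2.5 with $Y'=Y$. □

The inequality $m\le n$ cannot be relaxed for any finite $n\ge1$.

**Example 2.7** Let $X=A=\mathbb R^n$, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, where $m\ge n+1\ge2$. We identify operators with $m$-tuples of vectors. Let $T(y)$ consist of all $(z_1,\dots,z_m)$ such that, for some $j\le n+1$ and some $\rho\ge1$,
$$z_j=\rho y,\qquad z_i=y\quad(i\le n+1,\ i\ne j).$$
The components with $i>n+1$ are arbitrary. This map is lsc.

Given $\gamma=(\gamma_1,\dots,\gamma_m)$, put $a_0=0$ and $a_i=\gamma_i$ for $1\le i\le n+1$. Let $D_l=\operatorname{conv}\{a_i:i\ne l\}$. We claim that
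$$\Psi(\gamma)=D_0\cap D_1\cap\dots\cap D_{n+1}.$$

Suppose $x\notin\Psi(\gamma)$. Then there are $y,j,\rho$ such that, with $v=y-x$,
$$(a_i-y)\cdot v>0\quad(i\ne0,j),\qquad (a_j-y)\cdot v+(\rho-1)(a_0-y)\cdot v>0 .$$
So for some $l\in\{0,j\}$ we have $(a_i-x)\cdot v>0$ for all $i\ne l$. Thus $x\notin D_l$.

Conversely, suppose $x\notin D_l$. Let $y$ be the midpoint of $x$ and its nearest point in $D_l$, and put $v=y-x$. Then $(a_i-y)\cdot v\ge|v|^2$ for $i\ne l$. Take $\rho=1$ if $l=0$, and otherwise take $j=l$ and $\rho$ large. Take $z_i=\gamma_i-v$ for $i>n+1$. Every component of $\langle z-\gamma,v\rangle$ is then at most $-\frac14d(x,D_l)^2$. This proves the claim, and it also shows that approximating sequences are bounded.

By Radon's theorem $\Psi(\gamma)\neq\emptyset$. So the family is well-posed in the generalized sense at every parameter, with convex solution sets.

Suppose that the $a_i$ affinely span $\mathbb R^n$, and let $\alpha$ be their affine dependence, which is unique up to a factor. The nonnegative barycentric coordinate vectors of a solution $x$ form a segment parallel to $\alpha$, and each coordinate vanishes somewhere on it. At one end all coordinates with $\alpha_i\le0$ vanish, and at the other all those with $\alpha_i\ge0$ vanish. The first end is therefore the normalized positive part of $\alpha$. So $x$ is unique: it is the Radon point of $a_0,\dots,a_{n+1}$.

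Thus the family is well-posed on a dense open set. When $n=1$ it is well-posed at every parameter, and the solution is the median of $0,\gamma_1,\gamma_2$.

Nevertheless, there is no weight at $(x,(x,\dots,x))$ for $x\ne0$. To see this, test at $y=x/2$, and make a component $z_i$ with $\xi_i>0$ a large positive multiple of $y$. Moreover, the solution equals $\gamma_1$ on the open set where $a_1\in\operatorname{int}D_1$, and equals $\gamma_2$ where $a_2\in\operatorname{int}D_2$. So it is not a function of any one weighted sum $\xi\gamma$.

The next lemma turns weights into solutions of scalarized problems.

**Lemma 2.8** *Let* (MVIP) *be well-posed in the generalized sense at every parameter. Let $B'\subseteq B$ be a finite-dimensional compact convex set that contains a weight at each point of $\operatorname{graph}T$. Then, for every segment $\{\gamma^s\}_{0\le s\le1}$ in $\Gamma$, the set*
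$$\{(s,\xi)\in[0,1]\times B':\Phi_\xi(\gamma^s)\ne\emptyset\}$$
*contains a continuum meeting both $s=0$ and $s=1$.*

*Proof* Give $X$ an equivalent Gâteaux smooth norm [17]. Fix $(y_0,z_0)\in\operatorname{graph}T$, and extend the segment to a path on $[-1,1]$ with $\gamma^{-1}=z_0$. The compact set $\bigcup_s\Psi(\gamma^s)$ lies in an open ball with centre $y_0$ and some radius $\rho$. Put
$$\psi(x)=\max\{0,\|x-y_0\|-\rho\}^2,$$
and consider the penalized inequality
$$\xi\langle z-\gamma^s,y-x\rangle+\langle\psi'(x),y-x\rangle\ge0. \tag{2.2}$$

Let $F=\{(y_j,z_j)\}$ be a finite subset of the graph containing $(y_0,z_0)$. For $\lambda$ in the standard simplex put
$$x_\lambda=\sum_j\lambda_jy_j,\qquad r_\lambda=\sum_j\lambda_j\langle z_j,y_j-x_\lambda\rangle .$$
Using a weight at a point of the graph above $x_\lambda$, we get $\max_{\xi\in B'}\xi(r_\lambda)\ge0$. Let $G_j$ be the left side of (2.2) at $(x,y,z)=(x_\lambda,y_j,z_j)$. Then $\sum_j\lambda_jG_j=\xi(r_\lambda)$.

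Give $\operatorname{span}B'$ an inner product and identify the functional $\xi\mapsto\xi(r_\lambda)$ with a vector. Apply Lemma 1.2(ii) to the map
$$(s,\lambda,\xi)\mapsto\big(\Pi(\lambda-G),\ \Pi(\xi+r_\lambda)\big),$$
where $\Pi$ denotes the metric projections onto the simplex and onto $B'$. At a fixed point,
$$\min_jG_j=\xi(r_\lambda)=\max_{\xi'\in B'}\xi'(r_\lambda)\ge0.$$
We obtain a continuum $\Sigma_F$ of triples $(s,\xi,x)$ that meets $s=-1$ and $s=1$, and on which (2.2) holds for all $(y,z)\in F$.

The inequality for $(y_0,z_0)$ bounds $x$ independently of $F$. So, with the weak topology on $A$, all the $\Sigma_F$ lie in one compact space. A subnet converges in the Vietoris topology to a continuum $\Sigma$ meeting $s=-1$ and $s=1$.

Consider any net $(s_\beta,\xi_\beta,x_\beta)\to(s,\xi,x)$ in this space that eventually satisfies (2.2) for each fixed $(y,z)$. Taking $y=x$ gives $\liminf\langle\psi'(x_\beta),x-x_\beta\rangle\ge0$. The subgradient inequality and the weak lower semicontinuity of $\psi$ then give $\psi(x_\beta)\to\psi(x)$ and
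$$\psi(x+t(y-x))-\psi(x)\ge t\limsup\langle\psi'(x_\beta),y-x_\beta\rangle\qquad(0<t<1).$$
Dividing by $t$ and letting $t\to0$, we see that (2.2) passes to the limit. Hence every point of $\Sigma$ satisfies (2.2) on the whole graph, that is,
$$x\in\Phi_\xi\big(\gamma^s-e\otimes\psi'(x)\big). \tag{2.3}$$

The part of $\Sigma$ where $\psi(x)=0$ is closed. It is also open in $\Sigma$. Indeed, along a net in $\Sigma$ converging to such a point, $\|\psi'(x_\beta)\|=2\psi(x_\beta)^{1/2}\to0$. By (2.3) and the upper semicontinuity of $\Psi$, eventually $\|x_\beta-y_0\|<\rho$.

This part contains the points with $s=-1$, by (2.2) at $(y_0,z_0)$. So it is all of $\Sigma$, and $x\in\Phi_\xi(\gamma^s)$ throughout $\Sigma$. By the cut-wire theorem, $\Sigma\cap\{s\ge0\}$ contains a continuum joining $s=0$ to $s=1$. Its projection to $(s,\xi)$ is the required set. □

We now come to the main theorem. Once $\dim A\ge3$, it holds for any finite number of criteria and any ordering cone of the kind fixed above.

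**Theorem 2.9** *Assume that*

(i) *$T$ is lsc and $n\ge\min\{m,3\}$;*

(ii) (MVIP) *is well-posed at every $\gamma\in\Gamma$.*

*Then there is exactly one $\xi\in B$ for which $\xi T$ is monotone, and $\Psi(\gamma)=\Phi_\xi(\gamma)$ for all $\gamma\in\Gamma$.*

*Proof* Suppose first that there is a weight at every point of the graph. Let $\xi$ and $\xi'$ be weights at $(x,z)$ and $(x',z')$, where $x\ne x'$. If $\xi\ne\xi'$, they are linearly independent, so some $\gamma$ satisfies $\xi\gamma=\xi z$ and $\xi'\gamma=\xi'z'$. By Remark 2.3(ii), both $x$ and $x'$ lie in $\Psi(\gamma)$, contrary to (ii).

Since $A$ has more than one point, all weights at all points are therefore equal to one $\xi$. Lemma 2.8 with $B'=\{\xi\}$ gives $\emptyset\ne\Phi_\xi(\gamma)\subseteq\Psi(\gamma)$, and uniqueness gives equality.

It remains to find a weight at a given point $(x_0,z_0)$ of the graph. If $m\le n$, Theorem 2.6 provides it. So let $3\le n<m$; then $n$ is finite.

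Fix $(x_1,z_1)\in\operatorname{graph}T$ with $x_1\neq x_0$, and put
$$U_i=U(x_i,z_i),\qquad X_0=\operatorname{span}(A-A),\qquad R=(z_1-z_0)(X_0).$$
Thus $\dim R\le n$. Call a subspace $H\subseteq Y$ *free at $i$* if $H\cap U_i=\emptyset$. In that case $x_i\in\Psi(\gamma)$ whenever $(\gamma-z_i)(X_0)\subseteq H$. Consequently,
$$R\not\subseteq H_0+H_1\quad\text{whenever $H_0$ is free at $0$ and $H_1$ is free at $1$.} \tag{2.4}$$
Otherwise $z_1-z_0=h_0-h_1$ on $X_0$ for some linear maps $h_i:X_0\to H_i$. Any $\gamma$ equal to $z_0+h_0=z_1+h_1$ on $X_0$ would then have both $x_0$ and $x_1$ as solutions.

Choose an algebraic complement $Y_0$ of $\mathbb Re$, containing $R$ if $e\notin R$. Let $W$ be the projection of $R$ to $Y_0$. An *$i$-lift* of a subspace $V\subseteq Y_0$ is a linear functional $\ell$ on $V$ whose graph $\{\nu+\ell(\nu)e:\nu\in V\}$ is free at $i$. We use two facts.

(a) Every $V$ with $\dim V\le n-1$ has a $0$-lift and a $1$-lift. To see this, apply Lemma 2.5 to $V+\mathbb Re$ and take $\ell=-\xi$.

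(b) If $V_0+V_1\supseteq W$, then any $0$-lift of $V_0$ and any $1$-lift of $V_1$ agree on $V_0\cap V_1$. Otherwise the sum of their graphs contains $e$, hence contains $R$, contrary to (2.4).

*Step 1. Let $W\subseteq W'\subseteq Y_0$ with $\dim W'=n$. Then some functional $f$ is both a $0$-lift and a $1$-lift of $W'$. Every lift of any $V$ agrees with $f$ on $V\cap W'$.*

Fix $\nu\in W'$. By (a), each hyperplane of $W'$ through $\nu$ has lifts of both kinds. By (b), a $0$-lift of one such hyperplane and a $1$-lift of a different one agree at $\nu$. Since $n\ge3$, there are infinitely many such hyperplanes, so all their lifts have a common value $f(\nu)$ at $\nu$.

Any two vectors of $W'$ lie in a hyperplane. Hence $f$ is linear, and its graph is free at both points. The last assertion follows from (b).

*Step 2. For every $\mu\in Y_0$, the space $W+\mathbb R\mu$ has a $1$-lift.*

If this space has dimension at most $n$, use Step 1. Otherwise $\dim W=n$ and $\mu\notin W$. Then $e\notin R$, so $W=R$.

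Let $f$ be the lift of $W$ from Step 1. By (2.4), $f\ne0$. Put $N=\ker f$ and choose $w\in W$ with $f(w)=1$. Write $N=N_0\oplus N_1$ with $\dim N_1=1$ and $\dim N_0=n-2$. For $\nu$ in the plane $V=\operatorname{span}\{w,\mu\}$, put
$$J_i(\nu)=\{t\in\mathbb R:\ N_i+\mathbb R(\nu+te)\text{ is free at }i\}.$$

These sets are nonempty by (a) and Step 1. They are intervals because $U_i+\mathbb R_+e\subseteq U_i$. The map $J_i$ has closed graph because $U_i$ is open, and it is locally bounded because $\operatorname{int}C\subseteq U_i$. So $J_i$ is usc with compact interval values. Clearly $J_i(-\nu)=-J_i(\nu)$.

Let $\tau>0$. If $0\in J_0(\nu)+J_1(\tau w-\nu)$, then the sum of the two corresponding free subspaces contains $N$ and $w$, hence $R$. This is excluded by (2.4). At $\nu=0$ the set $J_0(\nu)+J_1(\tau w-\nu)$ equals $\{\tau\}$, by Step 1. Since $V$ is connected,
$$J_0(\nu)+J_1(\tau w-\nu)\subset(0,\infty)\quad\text{for all }\nu\in V.$$
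The choices $\nu=\mu+\tau w$ and $\nu=-\mu$ give
$$\min J_0(\mu+\tau w)>\max J_1(\mu),\qquad \min J_1(\mu+\tau w)>\max J_0(\mu).$$
Letting $\tau\to0$, we obtain $\max J_0(\mu)=\max J_1(\mu)$.

Any two lines in $N$ have a common complement $N_0$. So $\alpha(\mu)=\max J_1(\mu)$ does not depend on the line $N_1$. Taking the union over all these lines, we find that $N+\mathbb R(\mu+\alpha(\mu)e)$ is free at $1$.

The same argument applies to every $\nu\in V\setminus\mathbb Rw$ in place of $\mu$, and Step 1 covers $\nu\in\mathbb Rw$. So for each $\nu\in V$ there is $\alpha(\nu)$ such that $N+\mathbb R(\nu+\alpha(\nu)e)$ is free at $1$.

Let $\ell$ be a $0$-lift of $V$. Since $V+N\supseteq W$, fact (b) gives $\alpha(\nu)=\ell(\nu)$. Hence the sum of $N$ and the graph of $\ell$ is free at $1$. This sum is the graph of a functional on $N\oplus V=W+\mathbb R\mu$, which proves Step 2.

*Step 3. Construction of the weight.*

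Apply (b) to $V_0=\mathbb R\mu$ and $V_1=W+\mathbb R\mu$. It shows that all $0$-lifts defined at $\mu$ take the same value $g(\mu)$ there. Every plane has a $0$-lift, so $g$ is linear on $Y_0$ and its graph is free at $0$.

This graph is the kernel of $\xi(\nu+te)=t-g(\nu)$. Since $U_0+\mathbb R_+e\subseteq U_0$, the functional $\xi$ is positive on $U_0$. In particular it is positive on $\operatorname{int}C$, so it is continuous and belongs to $B$. Thus $\xi$ is a weight at $(x_0,z_0)$. □

The theorem identifies all solution maps that can occur.

**Corollary 2.10** *Let $n\ge\min\{m,3\}$. For a map $x:\Gamma\to A$ the following are equivalent.*

(i) *$x$ is the solution map of a family* (MVIP) *with lsc operator that is well-posed at every parameter.*

(ii) *$x(\gamma)=\sigma(\xi\gamma)$, where $\xi\in B$ and $\sigma:X^*\to A$ is the solution map of a scalar Minty family that is well-posed at every parameter and has a monotone lsc operator $t:A\to2^{X^*}$.*

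*Proof* Assume (i), and take $\xi$ from Theorem 2.9 and $t=\xi T$. A scalar approximating sequence for parameters $p_k$ is a vector approximating sequence for $e\otimes p_k$. This gives (ii).

Assume (ii), and put $T(y)=\{z:\xi z\in t(y)\}$. This map is lsc. For $y\ne x$, the set $\langle T(y)-\gamma,y-x\rangle$ is invariant under translation by $\ker\xi$. So the vector inequality with tolerance $\varepsilon\in C$ is equivalent to the scalar one with parameter $\xi\gamma$ and tolerance $\xi(\varepsilon)$. This gives (i). □

Theorem 2.9 applies even to some single-valued linear operators with no monotone component.

**Example 2.11** Let $X=A=Y=\mathbb R^2$ and $C=\mathbb R_+^2$. Let $J$ be the rotation by $\pi/2$, let $M=\operatorname{diag}(1,-1)$, and put
$$T(y)=\{(Jy+My,\ Jy-My)\}.$$
For $\gamma=(p+q,p-q)$ and $v=y-x$, the left side of the inequality is $(a+b,a-b)$, where
$$a=(Jx-p)\cdot v,\qquad b=Mv\cdot v+(Mx-q)\cdot v .$$
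If $Jx=p$, then $x$ is a solution. The set $\{v:b=0\}$ is a possibly degenerate hyperbola, and every nonzero linear function is unbounded below on it. So the inequality with any tolerance forces $Jx=p$. The family is therefore well-posed at every parameter, and $\xi=(\frac12,\frac12)$.

The theorem does not extend to arbitrary moving test sets, which the quasivariational setting of [6] allows.

**Example 2.12** Let $X=A=\mathbb R^n$ with $n\ge2$, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Require the inequality at $x$ only for those $y$ that differ from $x$ in at most one coordinate. Writing coordinates as superscripts, put
$$T(y)=\{(z_1,z_2):\ z_1^1=y^1,\ z_2^j=y^j\text{ for }j\ge2\},\qquad a=(\gamma_1^1,\gamma_2^2,\dots,\gamma_2^n).$$
Then $a$ is a solution. Testing with $y^j=(x^j+a^j)/2$ shows that tolerance $\varepsilon$ forces $|x^j-a^j|^2\le4\|\varepsilon\|$. So this family is well-posed at every parameter, although $a$ is not a function of one weighted sum of $\gamma_1$ and $\gamma_2$.

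When $m\le n$, uniqueness is needed only on a dense set of parameters.

**Theorem 2.13** *Assume that*

(i) *$T$ is lsc and $m\le n$;*

(ii) (MVIP) *is well-posed in the generalized sense at every $\gamma$, and every $\Psi(\gamma)$ is acyclic;*

(iii) (MVIP) *is well-posed at each point of a dense subset of $\Gamma$.*

*Then there is $\xi\in B$ such that $\xi T$ is monotone and $\Phi_\xi(\gamma)\neq\emptyset$ for all $\gamma$. In particular, $\Psi(\gamma)=\Phi_\xi(\gamma)$ wherever the family is well-posed.*

*Proof* Since $\Psi$ is usc, the set $\mathcal D$ of parameters with a unique solution is a dense $G_\delta$. Put
$$\Xi(\gamma)=\{\xi\in B:\Phi_\xi(\gamma)\ne\emptyset\}.$$
These sets are nonempty by Theorem 2.6 and Lemma 2.8. The graph of $\Xi$ is closed by (ii), and $\Xi(\gamma)$ is convex for $\gamma\in\mathcal D$.

*Step 1. Let $c\in\operatorname{int}C$, and let $q\in X^*$ be nonconstant on $A$. For a residual set of $\gamma$, the sets $\Xi(\gamma)$ and $\Xi(\gamma+c\otimes q)$ are the same singleton.*

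Replacing $e$ by $c$ only rescales the elements of $B$, so we may take $c=e$. Let $Y_1$ be a countable dense subset of $Y$ containing $\mathbb Qe$. For a residual set of $\gamma$,
$$\gamma+u\otimes q\in\mathcal D\quad\text{for all }u\in Y_1. \tag{2.5}$$
Fix such a $\gamma$ and put $\gamma^s=\gamma+se\otimes q$. For a nonempty open interval $I$, let
$$\Psi_I=\bigcup_{s\in I}\Psi(\gamma^s),\qquad E_I=\{(s,\xi):s\in I\cap\mathbb Q,\ \xi\in\Xi(\gamma^s)\}.$$

Suppose that the function $(s,\xi)\mapsto s-\xi(u)$ takes both signs on $E_I$. By Lemma 2.8 and the convexity of $\Xi(\gamma^s)$ for rational $s$, it vanishes at some $(s,\xi)$ with $s\in I$ and $\xi\in\Xi(\gamma^s)$. Then $\xi(\gamma+u\otimes q)=\xi\gamma^s$, so $\Psi(\gamma+u\otimes q)$ meets $\Psi_I$.

Now let $\Psi_I\cap\Psi_{I'}=\emptyset$. Since $\xi(e)=1$, every affine function of $(s,\xi)$ has the form $\theta s-\xi(u)$. If such a function took both signs on each of $E_I$ and $E_{I'}$, we could perturb and rescale it so that $\theta=1$ and $u\in Y_1$. Then $\gamma+u\otimes q$ would have two solutions, contrary to (2.5).

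It follows that $E_I\cup E_{I'}$ lies on a line. Otherwise there are segments $[a,b]$ and $[a',b']$ on distinct lines, with distinct ends in $E_I$ and in $E_{I'}$ respectively. Choose an interior point of each segment that is off the line of the other. The line through these two points contains neither $a$ nor $a'$. So some affine function vanishes on it but not at $a$ or $a'$, and this function takes both signs on both sets.

For rational $s$ write $\Psi(\gamma^s)=\{x_s\}$. The points $x_s$ are not all equal, since a common solution $x$ would satisfy $q(y-x)=0$ for all $y\in A$. Choose $s_1,s_2$ with $x_{s_1}\ne x_{s_2}$. By upper semicontinuity they lie in intervals $I_1,I_2$ with $\Psi_{I_1}\cap\Psi_{I_2}=\emptyset$. So $E_{I_1}\cup E_{I_2}$ lies on a line $\Lambda$.

Any $x_s$ differs from $x_{s_1}$ or from $x_{s_2}$. Comparing a small interval around $s$ with a subinterval of $I_1$ or $I_2$, we get $E_{\mathbb R}\subseteq\Lambda$. On $E_{\mathbb R}$ the coordinate $s$ is unbounded and $\xi$ is bounded. Hence $\xi$ is constant there, which proves Step 1.

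*Step 2. One element of $B$ serves for all parameters.*

Every $h\in\Gamma$ is a finite sum of operators $c\otimes q$ as in Step 1. Indeed, $\operatorname{int}C$ contains a basis of $Y$, and a functional that is constant on $A$ is a sum of two that are not. So for each $h$ there is a residual set of $\gamma$ on which $\Xi(\gamma)=\Xi(\gamma+h)$ is a singleton.

Fix $\bar\gamma$ for which $\Xi(\bar\gamma)$ is a singleton $\{\xi\}$. Given $h$, choose $\gamma_k\to\bar\gamma$ with $\Xi(\gamma_k)=\Xi(\gamma_k+h)=\{\xi_k\}$. Since $B$ is compact and $\Xi$ has closed graph, $\xi_k\to\xi$ and $\xi\in\Xi(\bar\gamma+h)$. Thus $\Phi_\xi(\gamma)\ne\emptyset$ for all $\gamma$.

Finally, let $(y,z),(y',z')\in\operatorname{graph}T$ and take $x\in\Phi_\xi\big(\frac12(z+z')\big)$. Adding the inequalities at these two test points gives $\xi\langle z-z',y-y'\rangle\ge0$. □

Example 2.7 satisfies every hypothesis of Theorem 2.13 except $m\le n$, so this bound is sharp here too. Lower semicontinuity is also needed, both in Theorem 2.6 and in Theorem 2.13.

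**Example 2.14** With the spaces and the rotation $J$ of Example 2.11, put
$$T(y)=\{(Jy,Jy)\}\quad(y\ne0),\qquad T(0)=\{(z_1,z_2):z_1=0\text{ or }z_2=0\}.$$
The tests at $y\ne0$, with any tolerance, say that $Jx\in[\gamma_1,\gamma_2]$. The tests at $y=0$ say that $\gamma_1\cdot x\ge0$ and $\gamma_2\cdot x\ge0$.

Put $\omega=\gamma_1\cdot J^{-1}\gamma_2$. For $Jx=(1-t)\gamma_1+t\gamma_2$ we have $\gamma_1\cdot x=t\omega$ and $\gamma_2\cdot x=-(1-t)\omega$. Hence
$$\Psi(\gamma)=\begin{cases}\{J^{-1}\gamma_2\},&\omega>0,\\ J^{-1}[\gamma_1,\gamma_2],&\omega=0,\\ \{J^{-1}\gamma_1\},&\omega<0.\end{cases}$$
So $m=n$, and conditions (ii) and (iii) of Theorem 2.13 hold. However, the values $T(0)$ exclude every weight at every point of the graph above a nonzero $x$. The map $T$ fails to be lsc only at the origin.

**Remark 2.15** Theorem 2.13 of [6] characterizes well-posedness by the condition that the diameters of the approximate solution sets tend to zero. By Theorem 2.9 above, for lsc $T$ and $n\ge\min\{m,3\}$, the family (MVIP) can meet that condition at all parameters only when its solutions come from one monotone scalar problem.

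For $n=1$ and $m\ge2$ this conclusion fails, by Example 2.7. We have not decided the case $n=2<m$, nor the case in which both $m$ and $n$ are infinite. We also do not know whether acyclicity can be omitted from Theorem 2.13.
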